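\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Beta-prime kernels beyond the Wallach set: the unit-determinant symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Beta-prime kernels beyond the Wallach set}
\institute{}
\maketitle

\begin{abstract}
The Beta-prime (or Stein) kernel is positive-definite on the cone of $n\times n$ covariance matrices exactly when its exponent lies in the Wallach set. We ask which exponents are admissible on the matrices of determinant one, which form the symmetric space of non-compact type inside this cone. We prove that the continuous part of the Wallach set always extends by half a unit, and that the kernels in the interior of the extended range are universal. For real matrices, the admissible exponents form exactly the Wallach set of size $n-1$. For complex matrices, we find the exact set when $n$ is even or $n=3$. For complex and quaternion matrices, the gain of one half is optimal if and only if $n$ is even. The proofs rest on a real-rootedness theorem, which controls the sign of an analytically continued Mellin--Barnes integral.
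\end{abstract}

\section{Introduction}

A kernel method needs a kernel that is positive-definite, so that it has a reproducing kernel Hilbert space (RKHS), and preferably universal, so that this space approximates arbitrary continuous functions. For covariance data, one of the few invariant kernels available in closed form is the Beta-prime kernel
\begin{equation}\label{betaprime}
\left(\frac{\det(x)\det(y)}{\det(x+y)^2}\right)^{s/2},\qquad x,y\in\Omega .
\end{equation}
Here $\Omega$ is the cone of $n\times n$ positive-definite matrices over $\K=\R$, $\C$ or $\mathbb{H}$, with $n\ge2$. Put $\beta=\dim_\R\K$. The exponent $s$ acts as an inverse bandwidth, but cannot be chosen freely. By classical results of Berezin, Gindikin, Vergne--Rossi and Wallach (see \cite{FK,sra}), the kernel is positive-definite if and only if $s$ belongs to the Wallach set
\begin{equation*}
\W(\Omega)=\{0,\tfrac\beta2,\dots,s_0\}\cup(s_0,\infty),\qquad s_0=\tfrac\beta2(n-1).
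\end{equation*}
Restricting the kernel to an open subset of $\Omega$ gives no new exponents (see \cite{lejan} for the real case).

Steinert, Said and Mostajeran \cite{source} proved that (\ref{betaprime}) is universal for $s>2s_0$, using criteria for square-integrable kernels on symmetric spaces of non-compact type. With Da Costa \cite{said}, they later showed that universality is automatic for non-zero integrable invariant $\mathcal{C}_0$ kernels on such spaces. As remarked in \cite{source}, $\Omega$ is not itself of non-compact type. It is the product of a line with
\begin{equation*}
X=\{x\in\Omega:\det(x)=1\},
\end{equation*}
on which (\ref{betaprime}) becomes $k_s(x,y)=\det(x+y)^{-s}$. The line is harmless for the results of \cite{source}. It is, however, removed whenever covariance matrices are normalised for scale, as in \cite{kumar}. What is the set $\W(X)$ of real $s$ for which $k_s$ is positive-definite on $X$, and when is $k_s$ universal there?

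We show that $\W(X)$ always contains $[s_0-\frac12,\infty)$, and that $k_s$ is universal for $s>s_0-\frac12$. We also find
\begin{align}
\W(X)&=\{0,\tfrac12,\dots,\tfrac{n-2}2\}\cup(\tfrac{n-2}2,\infty) && (\K=\R,\ \text{all } n),\label{Wreal}\\
\W(X)&=\{0,1,\dots,n-2\}\cup[n-\tfrac32,\infty) && (\K=\C,\ n\text{ even}),\label{Weven}\\
\W(X)&=\{0\}\cup[1,\infty) && (\K=\C,\ n=3).\label{Wthree}
\end{align}
The new kernels are not square-integrable, so the criteria of \cite{source,said,dacosta} do not reach them. The case $n=2$, where $X$ is a real hyperbolic space, is a known result on reflection positivity \cite{NO}. To our knowledge, no exponent outside $\W(\Omega)$ was known for any $n\ge3$.

We continue the spectral decomposition of $k_s$ analytically in $s$, a method used for Berezin kernels by van Dijk and Hille \cite{vDH} and by Neretin \cite{neretin}. In those works the spectral density is a product of Gamma functions. On $X$ it is a Mellin--Barnes integral, and the main task is to find its sign.

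Two cases are left incomplete. For $\K=\C$ and odd $n\ge5$, there is an interval of length $\frac12$ on which we describe $\W(X)$ by an exact criterion but not in closed form. For $\K=\mathbb{H}$, we do not classify the exponents $s\le s_0-1$.

\section{Background and Notation}

\subsection{Positive-definite and universal kernels}

A kernel is positive-definite if all its Gram matrices are positive semidefinite. The set $\W(X)$ contains $\W(\Omega)$, and is closed under addition by the Schur product theorem. It contains no $s<0$, since $k_s$ is then unbounded but constant on the diagonal. For $s=j\beta/2$ with $0\le j\le n-1$, the function $\det(x)^{-s}$ is the Laplace transform of a positive measure on the positive semidefinite matrices of rank at most $j$ \cite[Chapter VII]{FK}.

As in \cite{source}, a continuous positive-definite kernel is \emph{$\mathcal{C}_c$-universal} if its RKHS is dense in $\mathcal{C}(X)$ for locally uniform convergence. It is \emph{$\mathcal{C}_0$-universal} if its RKHS is a uniformly dense subspace of $\mathcal{C}_0(X)$, which is a stronger property. A bounded real positive-definite kernel with $k(x,\cdot)\in\mathcal{C}_0(X)$ for all $x$ is $\mathcal{C}_0$-universal if and only if
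\begin{equation}\label{ispd}
\iint k(x,y)\,\mu(dx)\,\mu(dy)>0
\end{equation}
for every non-zero finite signed measure $\mu$ \cite[Proposition 4]{SFL}.

\subsection{Spherical functions}

The group $G=SL(n,\K)$ acts transitively on $X$ by congruence and preserves $k_s$. Let $o$ be the identity matrix. For $\lambda\in\C^n$, let $\phi_\lambda$ be the spherical function of $\Omega$ obtained by averaging the power function $\Delta_{i\lambda+\rho}$ over the stabiliser of $o$, where $\rho_j=\frac\beta4(2j-n-1)$. Write $\phi_\lambda(x,y)=\phi_\lambda(x^{-1/2}yx^{-1/2})$. We use the following standard facts \cite[Chapter XIV]{FK}, \cite{helgason}.

\begin{enumerate}
\item[(S1)] For $x,y\in X$, the function $\lambda\mapsto\phi_\lambda(x,y)$ is entire, symmetric, and bounded when $\im\lambda$ is bounded. It depends only on the differences $\lambda_j-\lambda_k$.
\item[(S2)] If $P$ is a symmetric polynomial depending only on these differences, there is a differential operator $L$ on $X$ with $L\phi_\lambda(x,\cdot)=P(\lambda)\phi_\lambda(x,\cdot)$ for all $x,\lambda$.
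\item[(S3)] The kernel $\phi_\lambda$ is positive-definite for $\lambda\in\R^n$. It is also positive-definite for $\lambda=(ia,-ia,\lambda')$, where $-\frac\beta4\le a\le\frac\beta4$ and $\lambda'\in\R^{n-2}$.
\end{enumerate}
For $n=2$, the second family in (S3) is the complementary series of real hyperbolic space \cite{kostant}. The general case follows by unitary induction from the parabolic subgroup with Levi factor $GL(2,\K)\times GL(1,\K)^{n-2}$.

Let $\Lambda=\R^n/\R(1,\dots,1)$. It carries Lebesgue measure in the coordinates $(\lambda_k-\lambda_j)_{k\ne j}$, and this measure does not depend on $j$. Up to a constant, the Plancherel density is $D(\lambda)=\prod_{j<k}d(\lambda_j-\lambda_k)$, where
\begin{equation*}
d(u)=u\tanh(\pi u),\quad u^2,\quad u^2(1+u^2)\qquad\text{for }\beta=1,2,4\text{ respectively.}
\end{equation*}

\subsection{The spectral density on the cone}

Throughout the paper,
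\begin{equation*}
a=\tfrac12(s-s_0),\qquad \gamma_a(u)=\Gamma(a+iu)\,\Gamma(a-iu).
\end{equation*}
For large $s$, the spherical transform of (\ref{betaprime}) is $|\Gamma_\Omega(\frac s2+\rho+i\lambda)|^2/\Gamma_\Omega(s)$, where $\Gamma_\Omega$ is the Gamma function of the cone \cite{source}. Spherical inversion \cite[Theorem XIV.5.3]{FK} therefore gives, for large $s$ and $x,y\in X$,
\begin{equation}\label{cone}
k_s(x,y)=\frac{C(s)}{\Gamma(2a)}\int_{\R^n}\phi_\lambda(x,y)\,D(\lambda)\prod_{j=1}^n\gamma_a(\lambda_j)\,d\lambda .
\end{equation}
Here $C(s)=C_\Omega/\prod_{j=1}^{n-1}\Gamma(2a+j\beta/2)$, and $C_\Omega>0$ is independent of $s$.

Stirling's formula gives $\gamma_a(u)\sim2\pi u^{2a-1}e^{-\pi u}$ as $\re u\to+\infty$ in a horizontal strip. Together with the reflection formula, it also gives the two-sided bound
\begin{equation}\label{stirling}
|\gamma_a(u)|\asymp(1+|u|)^{2a-1}e^{-\pi|\re u|}.
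\end{equation}
This holds locally uniformly in $a\in(-1,0)$, for all $u\in\C$ whose distance from $\pm ia+i\mathbb{Z}$ is bounded below.

\section{Main results}

\subsection{The spectral decomposition below $s_0$}

By (S1), one variable in (\ref{cone}) can be integrated out. This leads to the following function, in which the auxiliary integer $\ell$ will serve to describe limits as $\lambda\to\infty$. Put $I=(-1,0)\setminus\{-\frac12\}$.

\begin{definition}\label{defpsi}
Let $\lambda\in\R^n$, where $n=1$ is also allowed, and let $\ell$ be an integer with $|\ell|\le n$. For $a\in I$, set
\begin{equation*}
\Phi(t)=e^{\pi\ell t}\prod_{j=1}^n\gamma_a(t-\lambda_j),\quad
\psi_{a,\ell}(\lambda)=\frac1{\Gamma(2a)}\Big(\int_\R\Phi\,dt+2\pi i\,(R_+-R_-)\Big),
\end{equation*}
where $R_\pm$ is the sum of the residues of $\Phi$ on the line $\im t=\pm a$. Write $\psi_a=\psi_{a,0}$. For $a>0$, define $\psi_a$ by the same formula without the residues.
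\end{definition}

Each $R_\pm$ is a difference of integrals along two horizontal lines, so $\psi_a$ is continuous. It is also real, symmetric and translation-invariant. For $a\in I$ and distinct $\lambda_j$,
\begin{equation}\label{psiexplicit}
\psi_a(\lambda)=\frac1{\Gamma(2a)}\int_\R\prod_j\gamma_a(t-\lambda_j)\,dt+2\pi\sum_{j}\sum_\pm\prod_{k\ne j}\gamma_a(\lambda_k-\lambda_j\pm ia).
\end{equation}

\begin{proposition}\label{plancherel}
If $-\min(\frac12,\frac\beta4)<a<0$, then on $X\times X$,
\begin{equation}\label{decomp}
k_s=C(s)\int_\Lambda\phi_\lambda\,\psi_a(\lambda)D(\lambda)\,d\lambda+C(s)\int_{\R^{n-2}}\phi_{(ia,-ia,\lambda')}\,\tilde\psi_a(\lambda')\,d\lambda',
\end{equation}
where $C(s)>0$ and
\begin{equation*}
\tilde\psi_a(\lambda')=4\pi^2n(n-1)\,\Gamma(2a)\,D(ia,-ia,\lambda')\prod_j\gamma_a(\lambda'_j)\ \ge0 .
\end{equation*}
For $a>0$, formula (\ref{decomp}) holds without its second term.
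\end{proposition}

By (S3), the second term is positive-definite. In this range, $\psi_a\ge0$ therefore implies $s\in\W(X)$. The converse holds in a wider range.

\begin{proposition}\label{necessary}
If $a\in I$ and $s\in\W(X)$, then $C(s)\,\psi_a\ge0$ on $\R^n$.
\end{proposition}

\subsection{The sign of the spectral density}

For $-\frac12<a<0$, the first term in (\ref{psiexplicit}) is negative and the others oscillate. The next theorem replaces this expression by a rational integral whose numerator has positive coefficients.

\begin{theorem}\label{realroots}
In Definition \ref{defpsi}, let $a\in I$ and $m=\lfloor(n+\ell)/2\rfloor$. Let $r=n-2$ if $n+\ell$ is even and $r=n-1$ otherwise, and assume $r\ge0$. Put
\begin{equation*}
w_j=e^{2\pi\lambda_j},\qquad T(w)=\prod_{j=1}^n\big(w^2-2w_jw\cos(2\pi a)+w_j^2\big).
\end{equation*}
Then there is a polynomial $Z(w)=\kappa(w+\zeta_1)\cdots(w+\zeta_r)$, with $\kappa,\zeta_1,\dots,\zeta_r>0$, such that
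\begin{equation}\label{period}
\sum_{k\in\mathbb{Z}}\Phi(t+ik)=\frac{w^{m+1}Z(w)}{T(w)},\qquad w=e^{2\pi t},
\end{equation}
and
\begin{equation}\label{rational}
\psi_{a,\ell}(\lambda)=\frac1{2\pi|\Gamma(2a)|}\int_{-\infty}^{\infty}\frac{w^mZ(w)}{T(w)}\,dw .
\end{equation}
\end{theorem}

For $n=2$ and $\ell=0$, the series and the integral are evaluated by Dougall's sum and Barnes's first lemma \cite{AAR}. For larger $n$, the location of the zeros of $Z$ takes the place of an evaluation. When $\cos(2\pi a)\ge0$, the positive half-axis in (\ref{rational}) contributes at least as much as the negative one. The cosine first vanishes at $a=-\frac14$, which explains the threshold $s_0-\frac12$.

\begin{lemma}\label{signs}
Let $n\ge2$.
\begin{enumerate}
\item If $-\frac14\le a<0$, then $\psi_a>0$ on $\R^n$, except that $\psi_{-1/4}\equiv0$ when $n=2$.
\item If $n$ is even and $-\frac12<a<-\frac14$, then $\psi_a$ takes a negative value.
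\item If $n\ge3$ and $a\in I$, then $\psi_a$ takes a positive value.
\item If $n$ is odd, then $\psi_a>0$ on $\R^n$ for all $a$ close enough to $-\frac14$.
\item If $n\ge5$ is odd, then $\psi_a$ takes a negative value for all $a\in I$ close enough to~$-\frac12$.
\item If $n=3$ and $-\frac12<a<-\frac14$, then $\psi_a>0$ on $\R^3$.
\end{enumerate}
\end{lemma}

\subsection{Positive-definiteness and universality}

\begin{theorem}\label{main}
For every $\K$ and $n\ge2$, one has $[s_0-\frac12,\infty)\subset\W(X)$. Moreover:
\begin{enumerate}
\item If $\K=\R$ or $\C$, then $\W(X)$ and $\W(\Omega)$ agree on $(-\infty,s_0-\frac\beta2]$.
\item If $\K=\C$ or $\mathbb{H}$, a point $s$ of $J=(s_0-1,s_0-\frac12)$ lies in $\W(X)$ if and only if $\psi_a\ge0$ on $\R^n$. For even $n$, no point of $J$ does. For $n=3$, every point does. For odd $n\ge5$, all points near the right end of $J$ do, and no point near its left end does.
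\end{enumerate}
In particular, (\ref{Wreal}), (\ref{Weven}) and (\ref{Wthree}) hold.
\end{theorem}

\begin{theorem}\label{universal}
The kernel $k_s$ is $\mathcal{C}_0$-universal on $X$ for every $s>s_0-\frac12$. If $\K=\C$ or $\mathbb{H}$, this also holds for $s=s_0-\frac12$ when $n\ge3$, and for all $s>s_0-1$ when $n=3$. For $s\in\{0,\frac\beta2,\dots,s_0-\frac\beta2\}$, the kernel is not even $\mathcal{C}_c$-universal.
\end{theorem}

The last discrete Wallach point $s_0$ thus changes its nature. On $\Omega$, the function $\det(x+y)^{-s_0}$ is annihilated by the operator $\det(\partial_y)$, so the kernel is not universal. On $X$, it is.

None of the kernels with $s\le s_0$ is square-integrable. Indeed, suppose the extreme eigenvalues of $y$ are of order $e^{\pm t}$, while the others stay bounded and separated. Then $k_s(o,y)^2$ is of order $e^{-2st}$, and the polar volume density is of order $e^{2s_0t}$.

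\section{Examples}

\subsection{Hyperbolic spaces}

For $n=2$, the space $X$ is the real hyperbolic space of dimension $\beta+1$, and $k_s=(2\cosh(\varrho/2))^{-2s}$ in terms of the hyperbolic distance $\varrho$. Our threshold $(\beta-1)/2$ agrees with the one in \cite{NO}. For $\K=\C$ and $s=\frac12$, only the second term of (\ref{decomp}) survives. Accordingly, $2k_{1/2}=1/\cosh(\varrho/2)$ is a single spherical function. Its RKHS consists of Laplace eigenfunctions with a fixed eigenvalue, so it is not universal. Together with Theorem \ref{universal}, this decides universality at every point of (\ref{Wreal}), (\ref{Weven}) and (\ref{Wthree}).

\subsection{Scale--shape kernels}

The scale--shape kernel of \cite{kumar} is the product of a Gaussian kernel in $\log\det(x)$ with the Stein kernel of the normalised matrices $\det(x)^{-1/n}x$. It is a tensor product on $\Omega=\R\times X$, so it is positive-definite exactly when $s\in\W(X)$. For real $3\times3$ matrices, such as diffusion tensors, the exponent may therefore vary over $[\frac12,\infty)$ instead of $\{\frac12\}\cup[1,\infty)$. For complex $3\times3$ matrices, as in radar polarimetry, it may vary over $[1,\infty)$ instead of $\{1\}\cup[2,\infty)$.

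\section{Proofs}

Both propositions follow from one residue computation.

\begin{lemma}\label{continuation}
Let $0<\eta\le1$. Let $h$ be holomorphic on the tube $\max_j|\im\lambda_j|<\eta$, with polynomial growth on smaller tubes. Assume that $h$ is symmetric, depends only on the differences $\lambda_j-\lambda_k$, and vanishes on $\lambda_1=\lambda_2$. Suppose that an entire function $Q$ satisfies, for large real $s$,
\begin{equation}\label{Qlarge}
Q(s)=\frac{C(s)}{\Gamma(2a)}\int_{\R^n}h(\lambda)\prod_j\gamma_a(\lambda_j)\,d\lambda .
\end{equation}
Now fix $a\in I$ with $a>-\eta$. If $a<-\frac12$, assume also that $h$ vanishes on $\lambda_1-\lambda_2=i(2a+1)$. Then $h\psi_a$ decays exponentially on $\Lambda$, and
\begin{align*}
Q(s)={}&C(s)\int_\Lambda h\,\psi_a\,d\lambda\\
&+4\pi^2n(n-1)\,C(s)\,\Gamma(2a)\int_{\R^{n-2}}h(ia,-ia,\lambda')\prod_j\gamma_a(\lambda_j')\,d\lambda' .
\end{align*}
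\end{lemma}

\begin{proof}
Choose $\eta'$ with $|a|<\eta'<\eta$, and let $a$ be a complex variable for the moment. By analyticity, (\ref{Qlarge}) holds for $\re a>0$. Let $\mathcal{L}$ be the contour which runs horizontally from $-\infty-i\eta'$ to $-i\eta'$, vertically to $i\eta'$, and horizontally to $+\infty+i\eta'$.

In the quadrant $\im a>0$, $\re a>-\eta'$, the poles $i(a+l)$ of $\gamma_a$, where $l=0,1,\dots$, lie above $\mathcal{L}$, and the poles $-i(a+l)$ lie below it. If also $\re a>0$, the contour can be moved to $\R$ without crossing a pole. Hence (\ref{Qlarge}) holds throughout the quadrant with $\mathcal{L}^n$ in place of $\R^n$. When $\re a<0$, moving one variable back to $\R$ gives
\begin{equation*}
\int_{\mathcal{L}}\gamma_a\,g\,du=\int_\R\gamma_a\,g\,du+2\pi\Gamma(2a)\big(g(ia)+g(-ia)\big).
\end{equation*}
Apply this in every variable. Terms with two variables at the same pole vanish, so the integral over $\mathcal{L}^n$ equals
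\begin{align}
&\int_{\R^n}h\prod_j\gamma_a(\lambda_j)\,d\lambda+2\pi n\,\Gamma(2a)\sum_\pm\int_{\R^{n-1}}h(\pm ia,\lambda')\prod_j\gamma_a(\lambda'_j)\,d\lambda'\nonumber\\
&\qquad+4\pi^2n(n-1)\,\Gamma(2a)^2\int_{\R^{n-2}}h(ia,-ia,\lambda')\prod_j\gamma_a(\lambda'_j)\,d\lambda'.\label{threeterms}
\end{align}
By continuity, we may now return to the fixed real value of $a$.

In the middle integrals, shift every $\lambda'_j$ from $\R$ to $\R\pm ia$. The poles of $\gamma_a$ in the closed strip between these lines are $\pm ia$ and, if $a<-\frac12$, also $\mp i(a+1)$. They are simple, and are cancelled by the assumed zeros of $h$. By translation invariance, the middle integrals become
\begin{equation*}
\int_{\R^{n-1}}h(0,\lambda')\prod_j\gamma_a(\lambda'_j\pm ia)\,d\lambda' .
\end{equation*}
By symmetry and (\ref{psiexplicit}), the first two terms of (\ref{threeterms}) therefore add up to $\Gamma(2a)\int_\Lambda h\psi_a\,d\lambda$. Finally, each term of (\ref{psiexplicit}) becomes regular after multiplication by $h$, and then decays exponentially by (\ref{stirling}). \qed
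\end{proof}

\begin{proof}[of Proposition \ref{plancherel}]
For $a>0$, formula (\ref{cone}) holds by analyticity, and we integrate along $(1,\dots,1)$. For $a<0$, apply Lemma \ref{continuation} with $h=\phi_\lambda(x,y)D(\lambda)$, $Q(s)=k_s(x,y)$ and $\eta=\min(\frac12,\frac\beta4)$. In the stated range, $C(s)>0$, $\Gamma(2a)<0$ and $d(2ia)<0$. Since
\begin{equation*}
D(ia,-ia,\lambda')=d(2ia)\prod_j|d(\lambda'_j+ia)|^2\prod_{j<k}d(\lambda'_j-\lambda'_k),
\end{equation*}
it follows that $\tilde\psi_a\ge0$. \qed
\end{proof}

\begin{proof}[of Proposition \ref{necessary}]
For the given $a$, put
\begin{equation*}
P_0(\lambda)=\prod_{j<k}\ \prod_{v\in\{1/2,\,3/2,\,2a,\,2a+1\}}\big((\lambda_j-\lambda_k)^2+v^2\big),
\end{equation*}
which is positive on $\R^n$. Let $P_1$ be any real symmetric polynomial on $\Lambda$, and let $L$ correspond to $P=P_0P_1$ under (S2). With $L$ fixed, define
\begin{equation*}
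Q(s)=\overline{L}_xL_y\,k_s(x,y)\big|_{x=y=o},
\end{equation*}
where $\overline{L}$ has the complex conjugate coefficients. This is an entire function of $s$. It is non-negative on $\W(X)$, as one sees by approximating $L$ with finite differences.

For real $\lambda$, the kernel $\phi_\lambda$ is Hermitian and its derivatives grow polynomially in $\lambda$. Differentiating (\ref{cone}) thus gives (\ref{Qlarge}) with $h=P^2D$. The factor $P_0$ removes the poles of $D$ from the tube with $\eta=1$, and vanishes on both $\lambda_1-\lambda_2=i(2a+1)$ and $\lambda_1-\lambda_2=2ia$. Lemma \ref{continuation} yields
\begin{equation}\label{squares}
\int_\Lambda P_1^2\,P_0^2\,D\,C(s)\,\psi_a\,d\lambda\ \ge0 .
\end{equation}
The measure $P_0^2D|\psi_a|\,d\lambda$ has an exponential moment, so polynomials are dense in its $L^2$ space. Averaging over permutations shows that symmetric polynomials are dense among symmetric functions. Let $P_1$ tend to the indicator function of the open set $\{C(s)\psi_a<0\}$. Then (\ref{squares}) forces this set to be empty. \qed
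\end{proof}

\begin{proof}[of Theorem \ref{realroots}]
\emph{Step 1: the periodisation is rational.} Denote the left-hand side of (\ref{period}) by $\Pi(t)$. Since $n(1-2a)>1$, estimate (\ref{stirling}) shows that the series converges locally uniformly away from the points $\lambda_j\pm ia+i\mathbb{Z}$. It also shows that
\begin{equation*}
\Pi(t)=o\big(e^{\pi\ell\re t-\pi n|\re t|}\big)\qquad\text{as }|\re t|\to\infty .
\end{equation*}
The function $\Pi$ has period $i$, and the poles of $\gamma_a$ are simple because $2a\notin\mathbb{Z}$. Hence $\Pi(t)T(w)$ is a holomorphic function of $w\in\C\setminus\{0\}$. It is $o(|w|^{(n+\ell)/2})$ at $0$ and $o(|w|^{(3n+\ell)/2})$ at infinity. This gives (\ref{period}) for some polynomial $Z$ of degree at most $r$. Its coefficients are real, since $\Phi(\bar t)=\overline{\Phi(t)}$.

\emph{Step 2: proof of (\ref{rational}).} In Definition \ref{defpsi}, move the line of integration to $\im t=N$, and let the integer $N$ tend to infinity. The shifted integral tends to $0$ by (\ref{stirling}). The poles crossed are $\lambda_j-ia$ and $\lambda_j+i(a+l)$ with $l\ge1$. Therefore $\Gamma(2a)\psi_{a,\ell}$ is $2\pi i$ times the sum of the residues of $\Phi$ at all the points $\lambda_j+i(a+l)$ with $l\ge0$. This sum equals the sum of the residues of $\Pi$ at the points $\lambda_j+ia$. Since $dt=dw/(2\pi w)$,
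\begin{equation*}
\Gamma(2a)\,\psi_{a,\ell}(\lambda)=i\sum_{w\in\{w_je^{2\pi ia}\}}\operatorname{Res}\frac{w^mZ(w)}{T(w)} .
\end{equation*}
If $a>-\frac12$, these points are the zeros of $T$ in the lower half-plane, and $\Gamma(2a)<0$. If $a<-\frac12$, they are its zeros in the upper half-plane, and $\Gamma(2a)>0$. As $m+r\le2n-2$, the residue theorem gives (\ref{rational}) in both cases.

\emph{Step 3: orthogonality relations.} Put $c=\frac12-a>\frac12$ and $z=-i\tau$. With $(\cdot)_k$ the Pochhammer symbol, define
\begin{equation*}
u_k=\prod_{j=1}^n\frac{(1-c+z+i\lambda_j)_k}{(c+z+i\lambda_j)_{k+1}},\qquad
S(\tau)=(-1)^n\,i^\ell\sum_{k\ge0}(-1)^{(n+\ell)k}u_k .
\end{equation*}
Since $u_k=O(k^{-2nc})$ locally uniformly, $S$ is holomorphic for $\im\tau>-c$. By the recurrence for $\Gamma$, the quantity $\Phi(\tau+\frac i2+ik)$ is the $k$-th term of $S$ multiplied by $e^{\pi\ell\tau}\prod_j\gamma_{1-c}(\tau-\lambda_j)$. For real $\tau$, this factor is positive, and the remaining terms of $\Pi(\tau+\frac i2)$ are the complex conjugates of these. Writing $w=e^{2\pi\tau}$, we obtain from (\ref{period})
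\begin{equation}\label{omega}
2\re S(\tau)=(-1)^{m+1}Z(-w)\,\omega(\tau),\quad
\omega(\tau)=\frac{w^{m+1}e^{-\pi\ell\tau}}{T(-w)\prod_j\gamma_{1-c}(\tau-\lambda_j)}>0 .
\end{equation}

Now let $|z|\to\infty$ with $\re z=\im\tau\ge0$. Then $|z+k|\asymp|z|+k$ and, uniformly in $k\ge0$,
\begin{align*}
u_k&=z^{n(2c-1)}(z+k)^{-2nc}\big(1+O(|z|^{-1})\big),\\
1-\frac{u_{k+1}}{u_k}&=\frac{2nc}{z+k}\big(1+O(|z|^{-1})\big).
\end{align*}
The first estimate is the standard asymptotic formula for ratios of Gamma functions. Compare sums with integrals, pairing consecutive terms in the alternating case. This gives
\begin{equation*}
\sum_ku_k=\frac{z^{1-n}}{2nc-1}+O(|z|^{-n}),\qquad\sum_k(-1)^ku_k=\frac{z^{-n}}2+O(|z|^{-n-1}).
\end{equation*}
For either parity of $n+\ell$, we thus have $S=(-1)^ni^\ell A\,z^{-r-1}(1+O(|z|^{-1}))$ with $A>0$.

Let $q$ be a real polynomial of degree at most $r$, and let $q_r$ be its coefficient of $\tau^r$. Replacing $[-R,R]$ by the upper semicircle yields
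\begin{equation*}
\lim_{R\to\infty}\int_{-R}^Rq\,S\,d\tau=(-1)^n\,i^{\ell+r}\pi A\,q_r=(-1)^{m+r+1}\pi A\,q_r .
\end{equation*}
The last equality uses $(\ell+r,n)=(2m-2,r+2)$ if $n+\ell$ is even, and $(\ell+r,n)=(2m,r+1)$ otherwise. Taking real parts and using (\ref{omega}),
\begin{equation}\label{orth}
\lim_{R\to\infty}\int_{-R}^Rq(\tau)\,Z(-e^{2\pi\tau})\,\omega(\tau)\,d\tau=(-1)^r\,2\pi A\,q_r .
\end{equation}

\emph{Step 4: the zeros.} We finish with the classical argument for zeros of orthogonal polynomials. By (\ref{orth}), $Z\ne0$. Let $q$ be the monic polynomial with a simple zero at each sign change of $Z(-e^{2\pi\tau})$, so that $\deg q\le r$. The integrand in (\ref{orth}) then has constant sign, so the limit is non-zero and $\deg q=r$. Hence $Z$ has $r$ distinct negative zeros. Letting $\tau\to+\infty$ shows that the constant sign is that of $(-1)^r\kappa$, where $\kappa$ is the leading coefficient of $Z$. Thus $\kappa>0$ by (\ref{orth}). \qed
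\end{proof}

\begin{proof}[of Lemma \ref{signs}, parts 1--5]
We first record three consequences of (\ref{rational}).
\begin{enumerate}
\item[(A)] If $-\frac14\le a<0$, then $\psi_{a,\ell}>0$, except when $a=-\frac14$, $r=0$ and $m$ is odd, in which case $\psi_{a,\ell}=0$.
\item[(B)] If $(n,\ell)=(1,0)$ or $(2,2)$, then $\psi_{a,\ell}>0$ for all $a\in I$.
\item[(C)] If $(n,\ell)=(2,0)$ and $-\frac12<a<-\frac14$, then $\psi_{a,\ell}<0$.
\end{enumerate}
When $r=0$ and $m$ is even, the integrand is positive, which gives (B). For (A), let $w>0$. Then $T(w)\le T(-w)$, strictly if $a>-\frac14$, and $|Z(-w)|\le Z(w)$, strictly if $r>0$. In the exceptional case the integrand is odd. For (C), the integrand is $\kappa w/T(w)$, and $T(w)>T(-w)$ for $w>0$. Part 1 is the case $\ell=0$ of (A).

Next, let $a_\nu\to a\in I$ and $\lambda^\nu\in\R^n$. Suppose that the first $n'$ coordinates of $\lambda^\nu$ converge to $\lambda'\in\R^{n'}$. Suppose that $n_+$ of the others tend to $+\infty$, and the remaining $n_-$ tend to $-\infty$. If $\ell=n_+-n_-$ satisfies $|\ell|<n'$, then
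\begin{equation}\label{limit}
\psi_{a_\nu}(\lambda^\nu)\Big/\prod_{j>n'}\gamma_{a_\nu}(\lambda_j^\nu)\ \longrightarrow\ \psi_{a,\ell}(\lambda').
\end{equation}
To see this, write both sides as combinations of integrals along the same five horizontal lines, chosen to avoid the poles. As $M\to\pm\infty$, the ratio $\gamma_a(t-M)/\gamma_a(M)$ tends to $e^{\pm\pi t}$. By (\ref{stirling}), it is $O((1+|t|)^3e^{\pm\pi\re t})$ on these lines, uniformly in $M$ of the given sign. Both statements are locally uniform in $a$. Since $|\ell|<n'$, dominated convergence applies.

\emph{Parts 2 and 3.} Taking $n_+=n_-=1$ in (\ref{limit}) shows that a strict sign taken by $\psi_a$ in $n'$ variables is also taken in $n'+2$ variables. So (C) gives part 2, and (B) gives part 3 for odd $n$. For even $n$, it suffices to treat $n=4$, where we claim that
\begin{equation*}
\psi_a(-M,-M,M,M)\big/\gamma_a(2M)^2\ \longrightarrow\ 2\,\psi_{a,2}(0,0)>0\qquad(M\to+\infty).
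\end{equation*}
Here $\Phi$ is even, so the half-planes $\re t<0$ and $\re t>0$ contribute equally to Definition \ref{defpsi}. In the former, put $t=\tau-M$. The ratio $\gamma_a(\tau-2M)/\gamma_a(2M)$ tends to $e^{\pi\tau}$ locally uniformly in $\C$, and is $O(e^{\pi\tau})$ for real $\tau\le M$. As $\gamma_a(\tau)^2e^{2\pi\tau}$ is integrable on $\R$, the claim follows, with positivity given by (B).

\emph{Part 4.} Suppose instead that $a_\nu\to-\frac14$ and $\psi_{a_\nu}(\lambda^\nu)\le0$. Translate $\lambda^\nu$ so that its median is $0$, and pass to a subsequence along which every coordinate converges in $[-\infty,\infty]$. Then $n_\pm\le(n-1)/2$, so $|\ell|<n'$. Moreover, $n'+\ell=n-2n_-$ is odd. Hence the limit in (\ref{limit}) has either $r>0$ or $r=m=0$. It is positive by (A), a contradiction.

\emph{Part 5.} Fix distinct $\lambda_j$ and let $a\to-\frac12$ in (\ref{psiexplicit}). The first term tends to $0$, and $\gamma_{-1/2}(u\pm\frac i2)=-\gamma_0(u)/(1\mp iu)$. For odd $n$, the limit is therefore
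\begin{equation*}
4\pi\sum_j\re\prod_{k\ne j}\frac{\gamma_0(\lambda_k-\lambda_j)}{1-i(\lambda_k-\lambda_j)} .
\end{equation*}
Since $n\ge5$, there are distinct $\lambda_3,\dots,\lambda_n>0$ with $\sum_{k\ge3}\arctan\lambda_k=\pi$. Take $\lambda_1=0$ and $\lambda_2=\varepsilon$. As $\varepsilon\to0$, the last display is asymptotic to $8\pi\varepsilon^{-2}\prod_{k\ge3}\gamma_0(\lambda_k)/(1-i\lambda_k)$, which is negative. Fixing a small $\varepsilon$ proves part 5. \qed
\end{proof}

\begin{proof}[of Lemma \ref{signs}, part 6]
Here $m=1$, $r=2$ and $c=\frac12-a\in(\frac34,1)$. Write $Z=b_0+b_1w+b_2w^2$, with all $b_k>0$. For $w=e^{2\pi\tau}$, the reflection formula gives
\begin{equation*}
\gamma_c(\tau-\lambda_j)\,\gamma_{1-c}(\tau-\lambda_j)=\frac{4\pi^2w_jw}{w^2+2w_jw\cos(2\pi a)+w_j^2}.
\end{equation*}
So the weight $\omega$ in (\ref{omega}) is a constant multiple of $p(\tau)/w$, where $p$ is the probability density proportional to $\prod_j\gamma_c(\tau-\lambda_j)$. Let $\E$ denote expectation under $p$. Relation (\ref{orth}) with $q=1$ says that $b_1=b_0\E[w^{-1}]+b_2\E[w]$. With $\mu_k=\int_\R w^k\,dw/T(w)$, the integral in (\ref{rational}) is then
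\begin{equation*}
b_0\big(\mu_1+\mu_2\E[w^{-1}]\big)+b_2\big(\mu_3+\mu_2\E[w]\big).
\end{equation*}
Replacing $\lambda$ by $-\lambda$ exchanges $\mu_1/\mu_2$ with $\mu_3/\mu_2$, and $\E[w^{-1}]$ with $\E[w]$. It therefore suffices to prove that $\E[w]>-\mu_3/\mu_2$ for all $\lambda$. Translating $\lambda$ multiplies both sides by the same positive number, so assume $\lambda_1\le\lambda_2=-\lambda_3\le0$. Put $\xi=w_1\in(0,1]$ and $\sigma=w_2+w_3\ge2$. We show that
\begin{equation}\label{twoineq}
\E[w]>1+\xi\ge-\mu_3/\mu_2 .
\end{equation}

For the first inequality, use $\gamma_c(u)=\Gamma(c)^2\prod_{k\ge0}(1+u^2/(c+k)^2)^{-1}$ and $\gamma_{1/2}(u)=\pi/\cosh(\pi u)$. These show that $\gamma_c(u)\cosh(\pi u)$ increases with $|u|$. Hence, for $\tau>0$,
\begin{equation*}
\frac{p(\tau)}{p(-\tau)}=\frac{\gamma_c(\tau-\lambda_1)}{\gamma_c(\tau+\lambda_1)}\ge\frac{\cosh\pi(\tau+\lambda_1)}{\cosh\pi(\tau-\lambda_1)}=\frac{1+\xi w}{w+\xi}.
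\end{equation*}
It follows that
\begin{equation*}
\frac{w\,p(\tau)+w^{-1}p(-\tau)}{p(\tau)+p(-\tau)}\ge1+\frac{\xi}{1+\xi}\,(w+w^{-1}-2)\ge1+2\pi^2\xi\tau^2,
\end{equation*}
and so $\E[w]\ge1+2\pi^2\xi\,\E[\tau^2]$. The same product formula gives
\begin{equation*}
-(\log p)''\le6\sum_{k\ge0}(\tfrac34+k)^{-2}\le6\,(\tfrac{16}9+\tfrac43)<2\pi^2 .
\end{equation*}
By the Cram\'er--Rao inequality, $\E[\tau^2]\ge1/\E[-(\log p)'']>1/(2\pi^2)$. This proves the first inequality in (\ref{twoineq}).

For the second, let $e_1=\xi+\sigma$, $e_2=1+\xi\sigma$ and $e_3=\xi$ be the elementary symmetric functions of the $w_j$. Put $\theta=2\pi a$, $\chi=-\cos\theta\in(0,1)$ and $v=4\chi^2-1\in(-1,3)$. Factor $T=T_+T_-$, where $T_\pm=\prod_j(w-w_je^{\pm i\theta})$. For $k=0,1$, the integral over $\R$ of $w^kT_+/T=w^k/T_-$ vanishes, since all its poles lie in one half-plane. Multiply the relation for $k=0$ by $e^{-3i\theta}$, and take imaginary parts in both relations. This gives
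\begin{equation*}
v\mu_3+2\chi e_1\mu_2+e_2\mu_1=0,\qquad e_1\mu_3+2\chi e_2\mu_2+ve_3\mu_1=0 .
\end{equation*}
Eliminating $\mu_1$,
\begin{equation*}
-\frac{\mu_3}{\mu_2}=\frac{2\chi\,(e_2^2-ve_1e_3)}{e_1e_2-v^2e_3},
\end{equation*}
where the denominator is positive because $e_1e_2\ge9e_3$. It remains to check that $f(\sigma)=(1+\xi)(e_1e_2-v^2e_3)-2\chi(e_2^2-ve_1e_3)$ is non-negative for $\sigma\ge2$. Expanding,
\begin{align*}
f(2)&=2(1+\xi-\chi)(1-\xi)^2+(3-v)\,\xi\,\big[(1+\xi)(3+v)-2\chi(\xi+2)\big],\\
f'(\sigma)&=2\xi\sigma(1+\xi-2\chi\xi)+(1+\xi)(1+\xi^2)-2\chi(3-4\chi^2)\,\xi .
\end{align*}
The first expression is non-negative because $3+v\ge4\chi$. The second is non-negative because $\chi(3-4\chi^2)\le1$ and $1+\xi\ge2\xi$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}]
Exponents $s\ge s_0$ lie in $\W(\Omega)$. For $-\frac14<a<0$, Proposition \ref{plancherel}, Lemma \ref{signs}(1) and (S3) show that $s\in\W(X)$. The endpoint $s_0-\frac12$ follows because $\W(X)$ is closed.

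For part 1, suppose that $s\in\W(X)\setminus\W(\Omega)$ and $s\le s_0-\frac\beta2$. Then $s>0$, so $n\ge3$, and $s$ is not a multiple of $\frac\beta2$. Since $\W(X)$ is closed under addition and contains $\frac\beta2$, we may assume that $-\beta<2a<-\frac\beta2$. For $\beta\le2$, this implies $a\in I$. It also implies $\Gamma(2a+\frac\beta2)<0$, while the other factors of $C(s)$ are positive. Proposition \ref{necessary} then gives $\psi_a\le0$, contradicting Lemma \ref{signs}(3).

For part 2, the interval $J$ corresponds to $-\frac12<a<-\frac14$, where $C(s)>0$. The criterion follows from Propositions \ref{plancherel} and \ref{necessary}. The remaining assertions are parts 2, 6, 4 and 5 of Lemma \ref{signs}. \qed
\end{proof}

\begin{proof}[of Theorem \ref{universal}]
For $s>0$, we have $k_s(o,y)\le(1+\operatorname{tr}y)^{-s}$, and the trace is proper on $X$. By invariance, $k_s$ is bounded and $k_s(x,\cdot)\in\mathcal{C}_0(X)$. Let $\mu$ be a non-zero finite signed measure. For $\lambda\in\Lambda$, put
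\begin{equation*}
H(\lambda)=\iint\phi_\lambda(x,y)\,\mu(dx)\,\mu(dy)\ge0 .
\end{equation*}
This function cannot vanish almost everywhere. Otherwise, spherical inversion of the heat kernel would give $\|e^{t\Delta}\mu\|_{L^2}=0$ for all $t>0$, and hence $\mu=0$. For the exponents in the statement with $a\ne0$, Proposition \ref{plancherel} gives
\begin{equation}\label{energy}
\iint k_s\,d\mu\,d\mu\ \ge\ C(s)\int_\Lambda H\,\psi_a\,D\,d\lambda .
\end{equation}
Here $\psi_a>0$, by definition if $a>0$, and by parts 1 and 6 of Lemma \ref{signs} if $a<0$. So (\ref{ispd}) holds.

For $s=s_0$, let $a\downarrow0$ in (\ref{energy}). The positive function
\begin{equation*}
\frac{\gamma_a(u)}{\Gamma(2a)}=\frac{2a}{a^2+u^2}\cdot\frac{\gamma_{a+1}(u)}{\Gamma(2a+1)}
\end{equation*}
tends weakly to $2\pi$ times the Dirac mass at $0$. For distinct $\lambda_j$, this gives $\liminf\psi_a(\lambda)\ge2\pi\prod_{k\ge2}\gamma_0(\lambda_k-\lambda_1)>0$. Fatou's lemma now yields (\ref{ispd}).

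Finally, let $s=j\beta/2$ with $0\le j\le n-2$. Then $k_s(x,y)=\int e^{-\langle\xi,x+y\rangle}\,\nu(d\xi)$, where $\nu$ is carried by the variety $V$ of Hermitian matrices of rank at most $n-2$. This variety has codimension $2+\beta$, so $\dim V<\dim X$.

The distributions $u$ on $X$ which are supported at $o$ and have order at most $N$ form a space whose dimension grows like $N^{\dim X}$. Each defines a polynomial $\xi\mapsto e^{\langle\xi,o\rangle}u(e^{-\langle\xi,\cdot\rangle})$ of degree at most $N$. The restrictions of such polynomials to $V$ span a space of dimension $O(N^{\dim V})$. For large $N$, some $u\ne0$ therefore annihilates every $k_s(x,\cdot)$, and by invariance so do its $G$-translates.

Average these translates against a smooth bump function concentrated near the identity of $G$. The result is a non-zero compactly supported measure which annihilates the RKHS. Hence $k_s$ is not $\mathcal{C}_c$-universal. \qed
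\end{proof}

\begin{thebibliography}{99}

\bibitem{AAR} Andrews, G.E., Askey, R., Roy, R.: Special Functions. Cambridge University Press (1999)

\bibitem{dacosta} Da Costa, N., Mostajeran, C., Ortega, J.-P., Said, S.: Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270

\bibitem{vDH} van Dijk, G., Hille, S.C.: Canonical representations related to hyperbolic spaces. J. Funct. Anal. \textbf{147}, 109--139 (1997)

\bibitem{FK} Faraut, J., Kor\'anyi, A.: Analysis on Symmetric Cones. Oxford University Press (1994)

\bibitem{helgason} Helgason, S.: Groups and Geometric Analysis. Academic Press (1984)

\bibitem{kostant} Kostant, B.: On the existence and irreducibility of certain series of representations. Bull. Amer. Math. Soc. \textbf{75}, 627--642 (1969)

\bibitem{kumar} Kumar, R., Steinert, F., Mostajeran, C., Said, S.: Invariant kernels on the space of complex covariance matrices. arXiv:2404.02169 (revised version)

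\bibitem{lejan} Le Jan, Y.: Reflection positivity of discrete and Brownian loop-soup occupation fields. arXiv:2611.32453 (2026)

\bibitem{NO} Neeb, K.-H., \'Olafsson, G.: Reflection positivity and conformal symmetry. J. Funct. Anal. \textbf{266}, 2174--2224 (2014)

\bibitem{neretin} Neretin, Yu.A.: Plancherel formula for Berezin deformation of $L^2$ on Riemannian symmetric space. J. Funct. Anal. \textbf{189}, 336--408 (2002)

\bibitem{said} Said, S., Da Costa, N., Steinert, F., Mostajeran, C.: Universality of kernels on Riemannian symmetric spaces. arXiv:2608.00010 (2026)

\bibitem{sra} Sra, S.: Positive definite matrices and the S-divergence. Proc. Amer. Math. Soc. \textbf{144}, 2787--2797 (2016)

\bibitem{SFL} Sriperumbudur, B.K., Fukumizu, K., Lanckriet, G.R.G.: Universality, characteristic kernels and RKHS embedding of measures. J. Mach. Learn. Res. \textbf{12}, 2389--2410 (2011)

\bibitem{source} Steinert, F., Said, S., Mostajeran, C.: Universal kernels via harmonic analysis on Riemannian symmetric spaces. arXiv:2506.19245 (2025)

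\end{thebibliography}

\end{document}
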